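\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{| #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\title{Quantum algorithms for learning a hidden graph\\ or low-degree polynomial from any family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of identifying a graph, or more generally a polynomial of constant degree $d$ over a prime field, which belongs to an arbitrary known family of size $N$. The learner has either quantum queries or copies of the corresponding phase state.

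We show that $O((\log N)^{1-1/d})$ copies always suffice, and that any $N$ stabilizer states can be told apart with $O(\sqrt{\log N})$ copies. These bounds are optimal, and answer a question of Montanaro and Shao about graph states. Over a fixed field, they give a polynomial quantum speedup for \emph{every} family of constant-degree polynomials.

We also determine the complexity of each individual family. For stabilizer states, for graphs, for partite hypergraphs, and for polynomials of degree below the characteristic, Holevo's dimension bound applied to the worst subfamily is tight up to a factor $O(\log\log N)$. For these graphs and polynomials, adaptive quantum queries therefore save at most this factor over copies, and the factor is best possible. As a further application, hypergraphs with $m$ edges of size at most $d$ take $\Theta(m^{1-1/d})$ copies or queries.

Our main tool is the observation that a learner who may clone post-measurement states a constant number of times per copy needs essentially as many copies as an ordinary learner.
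\end{abstract}

\section{Introduction}

A single copy of a quantum state can identify an unknown linear function on $n$ bits~\cite{BV}, whereas a classical learner needs $n$ queries. Smaller savings are known for quadratic functions, or equivalently graphs: $\Theta(n)$ copies of a graph state identify a graph on $n$ vertices~\cite{Mon17}, against $\Theta(n^2)$ classical queries. Results of this kind concern particular, highly symmetric families. Classically no such case analysis is needed, because every family of $N$ boolean polynomials of constant degree takes $\Theta(\log N)$ queries to learn. Here we look for the quantum counterpart of this statement.

Montanaro and Shao~\cite{MS} studied the question for graphs, given either copies of the graph state or \emph{parity queries}, which return the parity of the number of edges inside a set of vertices. They found separate algorithms for stars, cliques, graphs of bounded degree and graphs with few edges. For an arbitrary family of $N$ graphs they proved that $O(\log N)$ copies suffice, which is no better than the classical bound. They asked whether this can be improved, and identified $\sqrt{\log N}$ as the natural target. Their bounds also leave it unclear how much stronger queries are than copies. For graphs with $m$ edges, their bounds in the two models differ quadratically.

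We answer both questions, and do so in greater generality. Throughout, $d\ge2$ is a constant and $S$ is a family of $N$ polynomials of degree at most $d$ over $\F_p$, or of $N$ stabilizer states. For $S'\subseteq S$, let $\dim S'$ be the dimension of the space spanned by the corresponding states, and define
\begin{equation}\label{eq:kappa}
\kappa(S)=\max_{S'\subseteq S,\ |S'|\ge2}\ \frac{\log|S'|}{\log\dim S'} .
\end{equation}
This is the lower bound on the number of copies that one obtains by applying Holevo's theorem to the worst subfamily. Our results are listed below, and some are compared with earlier bounds in Table~\ref{tab:results}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Family & Earlier, copies & Earlier, queries & This work & Classical\\ \hline
Any $N$ graphs & $O(\log N)$ & $O(\log N)$ & $O(\sqrt{\log N})$ & $\Omega(\log N)$\\
Any $N$ stabilizer states & $O(\log N)$ & -- & $O(\sqrt{\log N})$ & --\\
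Any $N$ polynomials & $O(\log N)$ & $O(\log N)$ & $O((\log N)^{1-1/d})$ & $\Omega(\log N)$\\
Graphs, $m$ edges & $O(m\log\frac{n^2}{m})$ & $O(\sqrt{m\log m})$ & $\Theta(\sqrt m)$ & $\Omega(m\log\frac{n^2}{m})$\\
Hypergraphs, $m$ edges & $O(m\log\frac{n^d}{m})$ & $O(m\log\frac{n^d}{m})$ & $\Theta(m^{1-1/d})$ & $\Omega(m\log\frac{n^d}{m})$\\ \hline
\end{tabular}
\caption{Complexity of learning, for fixed degree $d$ and a fixed field. The earlier bounds are from, or follow directly from,~\cite{HW,MS}. Our upper bounds use only copies.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item \textbf{(A speedup for every family)} For every prime $p$, any $N$ polynomials of degree at most $d$ can be learned from $O((\log N)^{1-1/d})$ copies (Theorem~\ref{thm:universal}). Any $N$ stabilizer states can be learned from $O(\sqrt{\log N})$ copies (Theorem~\ref{thm:stabsqrt}). Neither bound can be improved. It follows that a subspace of dimension $D$ contains at most $2^{O(\log^2D)}$ stabilizer states, whatever the number of qubits (Corollary~\ref{cor:count}).

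\item \textbf{(The complexity of each family)} Suppose that $p>d$, or that $d=2$, or that the polynomials are $d$-partite with a known partition. Theorem~\ref{thm:main} shows the following.
\begin{itemize}
\item The number of copies and the number of adaptive quantum queries needed to learn $S$ both lie between $\Omega(\kappa(S))$ and $O(\kappa(S)\log\log N)$. The statement for copies also holds for every family of stabilizer states.
\item In particular, parity queries never beat graph states by more than a factor $O(\log\log N)$. This factor is attained (Proposition~\ref{prop:gaps}).
\item If $p>d$, or in the partite case, the same bounds hold for a classical learner who sees the gradient of the polynomial at random points. So, up to this factor, the ability to compute a gradient accounts for the whole quantum advantage.
\end{itemize}

\item \textbf{(Few edges)} Hypergraphs with at most $m$ edges of size at most $d$ take $\Theta(m^{1-1/d})$ copies or queries, independently of the number of vertices (Theorem~\ref{thm:sparse}). For graphs, this improves both bounds of~\cite{MS} to the optimal $\Theta(\sqrt m)$.
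\end{enumerate}

These results concern the number of copies and queries. We make no claim of time efficiency.

\subsection{Summary of the techniques}

\textbf{Cloning.} Bell sampling turns two copies of a phase state of degree $d$ into one copy of a random phase state of degree $d-1$. To continue, one needs a second copy of the \emph{same} random state, and this is not available. We analyse a fictitious learner who is given it anyway. By strong subadditivity, cloning once at most doubles the information that a system carries about the hidden polynomial, even conditioned on other quantum systems. A hybrid argument then shows that some collective measurement on ordinary copies does as well as the fictitious learner.

\textbf{Random evaluations.} The fictitious learner sees a vector-valued polynomial map, such as the gradient, at random points. Either a typical evaluation rules out most of the remaining candidates, or the hidden map usually takes a popular value. By local correction, the maps of the second kind take few values at \emph{every} point. The learning rate is therefore governed by the size of subfamilies that take only $2^r$ values at each point. We bound this size in two ways: by $2^{O(r^d)}$, using a counting argument, and by $2^{O(\kappa r)}$, using the fact that the corresponding states span only $2^{O(r)}$ dimensions.

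\textbf{Stabilizer states.} The last fact fails in characteristic two, and we use a different algorithm there. After each Bell sample, the learner draws a guess from its posterior distribution and measures a fresh copy in the stabilizer basis of that guess. If these two measurements reveal little, then the candidate states are concentrated on a small number of basis vectors.

\subsection{Prior work}

\textbf{Graphs and stabilizer states.} The algorithm of~\cite{MS} for graphs with few edges is related to one of Lee, Santha and Zhang~\cite{LSZ}. Our proof of Theorem~\ref{thm:sparse} iterates their separation of low and high degrees. For the family of all stabilizer states, Bell sampling uses $O(n)$ copies~\cite{Mon17}, and the threshold is now known to be $n+O(1)$~\cite{CCLW,HL}. Harrow and Winter~\cite{HW} proved that $O(\log N)$ copies distinguish any $N$ states whose pairwise fidelities are bounded away from one.

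\textbf{Polynomials.} Montanaro~\cite{Mon12} learned multilinear polynomials of degree $d$ with $O(n^{d-1})$ queries. Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY} obtained $\Theta(n^{d-1})$ copies over $\F_2$, and pointed out the obstacle to iterating Bell sampling described above. Zhou and Leditzky~\cite{ZL} extended this bound to other prime fields, treated the subhypergraphs of a known hypergraph, and related the sample complexity of general ensembles to mixing times. The phase-state bounds in~\cite{ABDY,ZL} that use collective measurements rely on the family being a group. Our families need not have any structure.

\textbf{Matrix-vector products.} The closest classical result is due to Amsel et al.~\cite{Amsel}. They find a near-best approximation to a real matrix from a family of size $N$ with $\widetilde O(\sqrt{\log N})$ adaptive matrix-vector products. Their proof also distinguishes queries that eliminate many candidates from queries whose answers are predictable. Section~\ref{sec:classical} can be viewed as a nonadaptive analogue for arbitrary degree over finite fields. Quantum algorithms that compute gradients or matrix-vector products from scalar queries appear in~\cite{BV,Jordan,CHL}.

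\textbf{Information theory.} Lower bounds by dimension counting are standard~\cite{FGGS,Nayak}. Conditionally independent copies are a familiar substitute for the Cauchy--Schwarz inequality in entropic additive combinatorics~\cite{Tao}. Our hybrid argument follows the comparison with erasure channels of Polyanskiy and Wu~\cite{PW}; see~\cite{HRF} for the corresponding orders on quantum channels.

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Oracle models.} Let $p$ be prime and $\omega=e^{2\pi i/p}$. We represent a function $f:\F_p^n\to\F_p$ by its unique polynomial with individual degrees less than $p$. Its phase state is
\[
\ket{\psi_f}=p^{-n/2}\sum_{x\in\F_p^n}\omega^{f(x)}\ket x .
\]
In a \emph{family of polynomials}, every member has degree at most $d$ and satisfies $f(0)=0$, so that distinct members give distinct states. A query is the map $\ket x\ket y\mapsto\ket x\ket{y+f(x)}$. A hypergraph corresponds to the polynomial over $\F_2$ with one monomial for each edge. For a graph, this gives the graph state and the parity query.

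Let $C(S)$ and $Q(S)$ be the least numbers of copies and of quantum queries that identify every member of $S$ with probability at least $0.99$. One query prepares one copy, so $Q(S)\le C(S)$. By majority voting, any constant success probability above $1/2$ is equivalent up to a constant factor. By the minimax theorem, to prove an upper bound for copies or for classical samples it is enough to give, for each prior distribution, a learner that succeeds on average.

We call a family \emph{partite} if the variables are divided into $d$ known blocks and every member is an affine function of each block when the other blocks are fixed.

\textbf{Notation.} Logarithms are to base 2. We assume $N\ge4$ and write $L=\log N$. Implied constants depend only on $d$, unless we say that $p$ is fixed. Note that $\kappa(S)\ge1$. We use $H$ and $I$ for von Neumann entropy and mutual information.

\begin{fact}[\cite{KRS,TCR}]\label{fact:guess}
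Let $F$ be a classical random variable and $B$ a quantum system. Some measurement of $B$ returns $F$ with probability at least $2^{-H(F|B)}$.
\end{fact}

\textbf{Polynomials.} Write $\Delta_hg(x)=g(x+h)-g(x)$, and let $\nabla g$ be the formal gradient. If $\deg g\le k$, then
\[
T_g(h_1,\dots,h_k)=\Delta_{h_1}\cdots\Delta_{h_k}g
\]
is a symmetric $k$-linear form; the value of $k$ will be clear from context. It vanishes if and only if $\deg g<k$. Indeed, its values on standard basis vectors are the coefficients of the degree-$k$ monomials of $g$, multiplied by factorials of numbers less than $p$. The next lemma keeps our constants independent of $p$.

\begin{lem}\label{lem:powers}
There is an integer $q=q(d)$ with the following property. Let $b\in\F_p^d$, and suppose that $p>d$ or $b_1=\dots=b_d$. Then there is $c\in\F_p^q$ with $c_1=1$ and $\sum_ic_i^j=b_j$ for $1\le j\le d$.
\end{lem}

\begin{proof}
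Subtracting 1 from each $b_j$ removes the condition on $c_1$. We can pad with zeros, so it suffices to find a solution of bounded length. If $p\le d$, take $b_1$ ones. If $d<p\le d^{2d+2}$, the matrix $(\lambda^j)_{1\le\lambda,j\le d}$ is invertible over $\F_p$, so there is a solution in which each $\lambda\in\{1,\dots,d\}$ occurs fewer than $p$ times. For larger $p$, use Weil's bound $|\sum_x\omega^{g(x)}|\le(\deg g-1)\sqrt p$ for univariate $g$ with $1\le\deg g<p$~\cite[Theorem 5.38]{LN}. The number of solutions of length $2d+2$ is
\[
p^{-d}\sum_{a\in\F_p^d}\omega^{-a\cdot b}\Big(\sum_{x\in\F_p}\omega^{a_1x+\dots+a_dx^d}\Big)^{2d+2}\ \ge\ p^{d+2}-d^{2d+2}p^{d+1}>0 .\qedhere
\]
\end{proof}

\textbf{Outline of the paper.} Section~\ref{sec:clone} shows how to remove cloning from a learner, and Section~\ref{sec:classical} solves the classical problem that remains. Section~\ref{sec:phase} combines the two to learn phase states. Section~\ref{sec:stab} treats stabilizer states. Section~\ref{sec:lower} proves the lower bounds and states the resulting characterisation.

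\section{Learning an unknown state with cloning}\label{sec:clone}

In this section $\{\rho_f\}_{f\in S}$ is any family of at most $2^L$ quantum states, where $L\ge2$.

A \emph{cloning measurement} is the following unphysical procedure. It keeps a classical record, initially empty, and a register, initially in the state $\rho_f$. In step $i$, it is handed $q_i$ independent copies of the state of the register, conditioned on $f$ and on the record so far. To these it applies a quantum instrument, which may depend on the record but not on $f$. The outcome is appended to the record, and the output system becomes the new register. After $k$ steps the procedure returns its record. Its \emph{cost} is $q_1q_2\cdots q_k$.

\begin{lem}\label{lem:clone}
Let $F$ be a random element of $S$. Let $B$ be a copy of $\rho_F$, let $Z$ be the record of a cloning measurement of cost $M$, and let $E$ be any quantum system that is independent of these given $F$. Then
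\[
I(F:Z\,|\,E)\le M\cdot I(F:B\,|\,E).
\]
\end{lem}

\begin{proof}
Let $Z_i$ and $B_i$ be the record and the register after $i$ steps. Let $B^1,\dots,B^q$ be the $q=q_{i+1}$ copies of $B_i$ used in the next step. Given the classical variables $F$ and $Z_i$, these copies and $E$ are in a product state. Hence, by strong subadditivity,
\begin{align*}
I(F:B^1\cdots B^q\,|\,Z_iE)&=H(B^1\cdots B^q\,|\,Z_iE)-\sum_jH(B^j\,|\,FZ_iE)\\
&\le\sum_j\big(H(B^j\,|\,Z_iE)-H(B^j\,|\,FZ_iE)\big)=q\,I(F:B_i\,|\,Z_iE).
\end{align*}
By data processing and the chain rule,
\[
I(F:Z_{i+1}B_{i+1}\,|\,E)\le I(F:Z_i\,|\,E)+q\,I(F:B_i\,|\,Z_iE)\le q\,I(F:Z_iB_i\,|\,E).
\]
The claim follows by induction, after discarding the last register.
\end{proof}

The lemma does not say that $Z$ can be sampled using $M$ ordinary copies. However, it holds conditioned on an arbitrary system $E$, and this is enough for learning.

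\begin{thm}\label{thm:clone}
Suppose a learner makes $s$ adaptively chosen cloning measurements, each of cost at most $M$, and identifies every $f\in S$ with error probability at most $\eta=10^{-4}/L$. Then $C(S)=O(M(s+\log L))$.
\end{thm}

\begin{proof}
Fix a prior for $F$, and run the learner over $t$ rounds. In each round we toss a coin with probability $1/M$ of heads. On heads, the learner makes its next measurement, if any remain. Let $Y_0$ be the learner's private randomness, and let $Y_i$ consist of the coin and the record from round $i$. By the Chernoff bound, for some $t=O(M(s+\log L))$ there are at least $s$ heads except with probability $\eta$. Writing $h_2$ for the binary entropy, Fano's inequality gives
\[
H(F\,|\,Y_{\le t})\le h_2(2\eta)+2\eta L<0.01 .
\]
Let $B_1,\dots,B_t$ be ordinary copies of $\rho_F$. Condition on a value of $Y_{<i}$, and apply Lemma~\ref{lem:clone} with $E=B_{>i}$. The coin cancels the factor $M$, so after averaging we obtain
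\[
I(F:Y_i\,|\,Y_{<i}B_{>i})\le I(F:B_i\,|\,Y_{<i}B_{>i}).
\]
Equivalently, $H(F\,|\,Y_{<i}B_{\ge i})\le H(F\,|\,Y_{\le i}B_{>i})$. Chaining these inequalities for $i=1,\dots,t$ gives $H(F\,|\,B_1\cdots B_t)\le H(F\,|\,Y_{\le t})<0.01$. By Fact~\ref{fact:guess}, some measurement on the $t$ copies succeeds with probability at least $2^{-0.01}>0.99$.
\end{proof}

\section{Learning an unknown polynomial map from random evaluations}\label{sec:classical}

This section is classical. A \emph{polynomial map} is a function $\Gamma:\F_p^{n_1}\to\F_p^{n_2}$ whose coordinates have degree at most $d-1$. Its $d$-fold differences vanish. So for all $x,y_1,\dots,y_d$ we have the usual local correction identity (see, e.g.,~\cite{AKKLR})
\begin{equation}\label{eq:cube}
\Gamma(x)=\sum_{\emptyset\ne J\subseteq[d]}(-1)^{|J|+1}\,\Gamma(x+y_J),\qquad y_J=\sum_{j\in J}y_j .
\end{equation}
If the $y_j$ are independent and uniform, then each point $x+y_J$ is uniform. In particular, two distinct polynomial maps differ on at least a $2^{-d}$ fraction of points.

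The \emph{width} of a nonempty family $\cF$ of polynomial maps is
\[
r(\cF)=\max_x\ \log|\{\Gamma(x):\Gamma\in\cF\}| .
\]
We first show that maps which usually take popular values form a family of small width. Set $\epsilon=2^{-d-1}$. Given a distribution $\nu$ on $\cF$ and $u\ge0$, let $P_x$ be the set of values $v$ with $\nu\{\Gamma:\Gamma(x)=v\}\ge2^{-u}$. Define
\[
K_u(\nu)=\{\Gamma\in\cF:\ \Pr_x[\Gamma(x)\in P_x]\ge1-\epsilon\}.
\]

\begin{lem}\label{lem:core}
If $K_u(\nu)$ is nonempty, its width is at most $1+2^du$.
\end{lem}

\begin{proof}
Fix $x$, and let $v=\Gamma(x)$ for some $\Gamma\in K_u(\nu)$. Choose $y_1,\dots,y_d$ at random. With probability at least $1-2^d\epsilon=1/2$, we have $\Gamma(x+y_J)\in P_{x+y_J}$ for all nonempty $J$. In that case, by (\ref{eq:cube}), $v$ belongs to the sumset $\sum_J(-1)^{|J|+1}P_{x+y_J}$. This set does not depend on $v$. Its size is at most $2^{2^du}$, since each summand has size at most $2^u$. By averaging, for some choice of the $y_j$ it contains at least half of the possible values $v$.
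\end{proof}

\begin{lem}\label{lem:eval}
Let $\cF$ be a family of at most $2^L$ polynomial maps, where $L\ge2$, and let $0<\eta\le1/L$. Suppose that, for some $a\ge1$ and $b\in\{1,\dots,d\}$,
\[
\log|\cF'|\le a\,(1+r(\cF'))^b\qquad\text{for all nonempty }\cF'\subseteq\cF .
\]
Then every $\Gamma\in\cF$ can be identified with error probability at most $\eta$ from its values at independent uniformly random points. The number of points is $O(a\log L+\log\frac1\eta)$ if $b=1$, and $O(aL^{1-1/b}+\log\frac1\eta)$ if $b\ge2$.
\end{lem}

\begin{proof}
Put $u(\ell)=2^{-d-1}(\ell/2a)^{1/b}$. If $u(\ell)\ge1$, then Lemma~\ref{lem:core} and the hypothesis give, for every $\nu$,
\begin{equation}\label{eq:coresize}
|K_{u(\ell)}(\nu)|\le2^{a(2^{d+1}u(\ell))^b}=2^{\ell/2}.
\end{equation}
Let $G$ be the sum of $\lceil\ell/u(\ell)\rceil$ over the powers of two $\ell$ with $1\le\ell\le2L$. Then $G=O(a\log L)$ if $b=1$, and $G=O(aL^{1-1/b})$ otherwise. Choose $s=O(G+\log\frac1\eta)$ such that a binomial variable with parameters $(s,\epsilon)$ exceeds $G$ with probability at least $1-\eta/4$. Since $s=O(a/\eta)$, there is a power of two $\ell_0=O(a+\log\frac1\eta)$ with
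\[
u(\ell_0)\ge1\qquad\text{and}\qquad 2s\,2^{-\ell_0/2}\le\eta/4 .
\]

Draw $\Gamma$ from an arbitrary prior $\nu_0$. Let $\nu_t$ be the posterior after $t$ evaluations, and put $X_t=\log(1/\nu_t(\Gamma))$. If the next point is $x$, then
\[
X_{t+1}=X_t-\log\frac1{\nu_t\{\Gamma':\Gamma'(x)=\Gamma(x)\}}\le X_t .
\]
Except with probability $2^{-\ell_0/2}\le\eta/4$, we have $X_0\le L+\ell_0/2$.

Say that step $t$ has \emph{level} $\ell$ if $\ell\le X_t<2\ell$, where $\ell$ is a power of two and $\ell_0\le\ell\le2L$. When $X_0\le L+\ell_0/2$, every step with $X_t\ge\ell_0$ has a level. Call a step of level $\ell$ \emph{stuck} if $\Gamma\in K_{u(\ell)}(\nu_t)$, and \emph{good} if $X_{t+1}<X_t-u(\ell)$. At most $\lceil\ell/u(\ell)\rceil$ steps of level $\ell$ are good, so there are at most $G$ good steps in all.

Given the first $t$ evaluations, $\Gamma$ has distribution $\nu_t$. By (\ref{eq:coresize}), step $t$ is stuck at level $\ell$ for at most $2^{\ell/2}$ choices of $\Gamma$, and each of these has probability at most $2^{-\ell}$. Summing over levels and over $t<s$, the probability that any of the first $s$ steps is stuck is at most $2s\,2^{-\ell_0/2}\le\eta/4$.

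Now condition on $\Gamma$ and on the first $t$ points. If step $t$ has a level and is not stuck, then it is good with probability at least $\epsilon$, by the definition of $K_u$. So the number of steps $t<s$ that are good, stuck or without a level stochastically dominates a binomial variable with parameters $(s,\epsilon)$. It therefore exceeds $G$ except with probability $\eta/4$.

Outside these three exceptional events, some step $t<s$ has no level, and hence $X_s<\ell_0$. Then $\Gamma$ lies in the list of maps with posterior probability above $2^{-\ell_0}$, which has at most $2^{\ell_0}$ entries. Each further evaluation eliminates a given wrong entry with probability at least $2^{-d}$. So $O(\ell_0+\log\frac1\eta)$ more evaluations eliminate all wrong entries except with probability $\eta/4$. The minimax theorem removes the dependence on the prior.
\end{proof}

For multilinear forms, the hypothesis of Lemma~\ref{lem:eval} always holds with $a=O(1)$ and $b=d$. We regard a symmetric $k$-linear form $T$ on $\F_p^n$ as the polynomial map $h=(h_1,\dots,h_{k-1})\mapsto T(h,\cdot)\in\F_p^n$.

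\begin{lem}\label{lem:count}
Let $\cT$ be a nonempty family of symmetric $k$-linear forms of width at most $r$. Then $\log|\cT|\le(r+k+1)^k$.
\end{lem}

\begin{proof}
We use induction on $k$. If $k=1$, then $\log|\cT|\le r$. For $k\ge2$, choose $s=\lceil r\rceil+k$ independent uniform vectors $y_1,\dots,y_s$. Call a pair $(T,h)$ \emph{ambiguous} if there is $T'\in\cT$ such that the linear forms $T'(h,\cdot)$ and $T(h,\cdot)$ are different but agree on every $y_i$. There are at most $2^r$ possibilities for $T'(h,\cdot)$, so each pair is ambiguous with probability at most $2^{r-s}\le2^{-k}$. By Markov's inequality and averaging, we can fix the $y_i$ so that at least half of the forms $T$ are ambiguous for less than a $2^{1-k}$ fraction of the tuples $h$.

Each such $T$ is determined within $\cT$ by its slices $T(\cdot,\dots,\cdot,y_i)$. Indeed, suppose that $T'\ne T$ has the same slices. By multilinearity, $T'(h,\cdot)\ne T(h,\cdot)$ for at least a $2^{1-k}$ fraction of $h$, and all these pairs $(T,h)$ are ambiguous, a contradiction.

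For each $i$, the slices at $y_i$ form a family of symmetric $(k-1)$-linear forms of width at most $r$. Hence $\log|\cT|\le1+s(r+k)^{k-1}\le(r+k+1)^k$.
\end{proof}

\section{Learning an unknown phase state}\label{sec:phase}

We first describe a cloning measurement that evaluates a polynomial map at a random point. Fix $c\in\F_p^q$. Given $q$ copies of $\ket{\psi_g}$, prepare an extra register in the uniform superposition over $z\in\F_p^n$, and subtract $c_iz$ from the $i$th copy. The result is proportional to
\[
\sum_{x_1,\dots,x_q,\,z}\omega^{\sum_ig(x_i+c_iz)}\ket{x_1,\dots,x_q}\ket z .
\]
Measuring the first $q$ registers gives uniformly random $x_1,\dots,x_q$, and leaves the phase state of
\begin{equation}\label{eq:step}
g'(z)=\sum_{i=1}^qg(x_i+c_iz).
\end{equation}
For $p=2$ and $c=(1,1)$, this is the first half of Bell sampling.

\begin{lem}\label{lem:bell}
Let $1\le k\le d$, and suppose that $\sum_ic_i^j=0$ for $2\le j\le d$. There is a cloning measurement of cost $q^{k-1}$ which, applied to $\ket{\psi_g}$ with $\deg g\le k$, returns a uniformly random point $x$ and the value $\Lambda_g(x)$. Here $\Lambda_g$ is a polynomial map that depends linearly on $g$. Moreover:
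\begin{enumerate}
\item[(i)] If $c_1=1$ and $\sum_ic_i=0$, then for every $h=(h_1,\dots,h_{k-1})$ there is an $x$, independent of $g$, with $\Lambda_g(x)=T_g(h,\cdot)$. Also, $\Lambda_g=0$ if and only if $T_g=0$.
\item[(ii)] If $k\ge2$ and $\sum_ic_i=1$, then for every $y$ there is an $x$, independent of $g$, with $\Lambda_g(x)=\nabla g(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Regard (\ref{eq:step}) as an identity of formal polynomials. If $g$ has degree at most $j$, then the degree-$j$ part of $g'$ is that of $g$ multiplied by $\sum_ic_i^j$. So $g'$ has degree at most $j-1$ whenever $2\le j\le d$.

Perform the step $k-1$ times, each time on $q$ clones of the current state, and let $x$ be the list of all outcomes. We are left with the phase state of an affine function of $z$. Its vector of linear coefficients, which we call $\Lambda_g(x)$, is found with certainty by measuring in the Fourier basis. The affine function is a sum of copies of $g$ composed with linear maps of $(x,z)$. Hence $\Lambda_g$ is linear in $g$ and has degree at most $k-1$ in $x$.

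For (i), the power sums now vanish for $1\le j\le d$, so $\sum_ig(c_iz)$ is constant. If a step has outcome $(h_1,0,\dots,0)$, then
\[
g'(z)=g(h_1+z)-g(z)+\sum_ig(c_iz)=\Delta_{h_1}g(z)+\text{const}.
\]
Using such outcomes in every step gives $\Lambda_g(x)=T_g(h,\cdot)$. In particular, $\Lambda_g=0$ implies $T_g=0$. Conversely, if $T_g=0$ then $\deg g\le k-1$. Each step now also takes degree one to degree zero, so the final function is constant and $\Lambda_g=0$.

For (ii), note that $\nabla g'(0)=\sum_ic_i\nabla g(x_i)$. Take the outcome $(y,\dots,y)$ in the first step, and $(0,\dots,0)$ in the others.
\end{proof}

\begin{thm}\label{thm:universal}
Let $p$ be any prime, and let $S$ be any family of $N$ polynomials of degree at most $d$ over $\F_p$. Then $C(S)=O((\log N)^{1-1/d})$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:clone}, it suffices to give a learner with error $10^{-4}/L$ that makes $O(L^{1-1/d})$ cloning measurements of constant cost. Use Lemma~\ref{lem:powers} to choose $c$ as in Lemma~\ref{lem:bell}(i).

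Let $f$ be the hidden polynomial. The learner works in stages $k=d,d-1,\dots,1$. At the start of stage $k$ it holds some $f_0\in S$ with $\deg(f-f_0)\le k$; initially $f_0$ is arbitrary. By applying the phase $\omega^{-f_0}$ and then the measurement of Lemma~\ref{lem:bell}, it obtains random evaluations of $\Lambda_{f-f_0}$. This map belongs to
\[
\cF=\{\Lambda_{g-f_0}:\ g\in S,\ \deg(g-f_0)\le k\}.
\]
By Lemma~\ref{lem:bell}(i), each subfamily $\cF'$ is in bijection with the corresponding family of forms $T_{g-f_0}$, and that family has width at most $r(\cF')$. So Lemma~\ref{lem:count} gives $\log|\cF'|\le(d+1)^d(1+r(\cF'))^d$.

By Lemma~\ref{lem:eval}, $O(L^{1-1/d})$ measurements identify $\Lambda_{f-f_0}$ with error $10^{-4}/(dL)$. The learner picks $g\in S$ with $\deg(g-f_0)\le k$ and $\Lambda_{g-f_0}=\Lambda_{f-f_0}$. Then $\deg(f-g)<k$, and $g$ replaces $f_0$. After the last stage $f-f_0$ is constant, so $f_0=f$.
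\end{proof}

\subsection{Learning a given family}

We now relate the width of the gradients $\nabla S=\{\nabla f:f\in S\}$ to the dimension of the span of the states. Note that $\dim S$ is the rank of the matrix $(\omega^{f(x)})_{f,x}$.

\begin{lem}\label{lem:dim}
If $S$ is partite or $p>d$, then $\log\dim S=O(r(\nabla S))$.
\end{lem}

\begin{proof}
Write $r=r(\nabla S)$, and first suppose that $S$ is partite. Let $\phi_x\in\mathbb C^S$ be the column $(\omega^{f(x)})_{f\in S}$. Fix $x$ and a block $i$, and let $\E_i$ denote the average over block $i$ of $x$. Partition $S$ according to the part of $\nabla f(x)$ in this block. There are at most $2^r$ classes. Let $\Pi_1,\Pi_2,\dots$ be the corresponding coordinate projectors.

As a function of block $i$, the difference $f-g$ is constant if $f$ and $g$ are in the same class, and is a nonconstant affine function otherwise. Thus $\E_i\,\phi_x\phi_x^\dagger=\sum_j\Pi_j\phi_x\phi_x^\dagger\Pi_j$. By Cauchy--Schwarz (this is the pinching inequality~\cite{Hay}),
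\[
\phi_x\phi_x^\dagger\preceq2^r\,\E_i\,\phi_x\phi_x^\dagger .
\]
This holds at every $x$, so we can apply it to each block in turn. We obtain $\phi_x\phi_x^\dagger\preceq2^{dr}K$, where $K=\E_y\,\phi_y\phi_y^\dagger$. Hence $\phi_x^\dagger K^+\phi_x\le2^{dr}$, where $K^+$ is the pseudoinverse. Averaging over $x$,
\[
\dim S=\rank K=\tr(K^+K)\le2^{dr}.
\]

Now suppose that $p>d$. Let $f_k$ be the homogeneous part of $f$ of degree $k$, and put $B_{f,k}=T_{f_k}/k!$, so that $f(x)=\sum_{k=1}^dB_{f,k}(x,\dots,x)$. Rank is submultiplicative under entrywise products. So $\dim S\le\prod_k\dim S_k$, where $S_k=\{B_{f,k}:f\in S\}$ is a partite family on $(\F_p^n)^k$.

It remains to show that $r(\nabla S_k)=O(r)$. Since $\nabla f(\lambda x)=\sum_k\lambda^{k-1}\nabla f_k(x)$, interpolation at $\lambda=1,\dots,d$ expresses $\nabla f_k(x)$ as a linear combination of $d$ values of $\nabla f$. Moreover,
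\[
T_{f_k}(h_1,\dots,h_{k-1},\cdot)=(\Delta_{h_1}\cdots\Delta_{h_{k-1}}\nabla f_k)(0).
\]
So the gradient of $B_{f,k}$ at any point is determined by the values of $\nabla f$ at $O(1)$ points, which do not depend on $f$. It therefore takes at most $2^{O(r)}$ values.
\end{proof}

\begin{thm}\label{thm:kappa}
If $S$ is partite or $p>d$, then $C(S)=O(\kappa(S)\log\log N)$. The same number of classical evaluations of $\nabla f$ at uniformly random points also identifies $f$.
\end{thm}

\begin{proof}
In both cases the function $\nabla f$ determines $f$, since $f(0)=0$ and the individual degrees are less than $p$. By (\ref{eq:kappa}) and Lemma~\ref{lem:dim}, every nonempty $S'\subseteq S$ satisfies
\begin{equation}\label{eq:kw}
\log|S'|\le\kappa(S)\log\dim S'=O(\kappa(S)\,r(\nabla S')).
\end{equation}
The classical statement follows from Lemma~\ref{lem:eval}, with $a=O(\kappa(S))$, $b=1$ and $\eta=10^{-4}/L$.

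If $p>d$, use Lemma~\ref{lem:powers} to choose $c$ as in Lemma~\ref{lem:bell}(ii), and take $k=d$. The maps $\Lambda_f$ are distinct, and $\{\Lambda_f:f\in S'\}$ has width at least $r(\nabla S')$. So (\ref{eq:kw}) allows us to apply Lemma~\ref{lem:eval} to these maps with the same parameters. Theorem~\ref{thm:clone} then removes the cloning.

If $S$ is partite, no cloning is needed. Measure block $i$ of one copy in the Fourier basis and the other blocks in the computational basis. This returns the part $\nabla_if(x^{(i)})$ of the gradient in block $i$, at a uniformly random point $x^{(i)}$ whose $i$th block is irrelevant. So $d$ copies give a random evaluation of $(x^{(1)},\dots,x^{(d)})\mapsto(\nabla_if(x^{(i)}))_{i\le d}$. On the diagonal this map equals $\nabla f$, and Lemma~\ref{lem:eval} applies as before.
\end{proof}

\subsection{Learning hypergraphs with few edges}

For hypergraphs with $m$ edges, Theorem~\ref{thm:universal} loses a logarithmic factor. We can avoid the loss by using Theorem~\ref{thm:clone} directly.

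\begin{thm}\label{thm:sparse}
Let $S$ be the family of hypergraphs on $n$ vertices with at most $m$ edges, each of size at most $d$, where $2\le m\le\binom nd$. Then $C(S)$ and $Q(S)$ are both $\Theta(m^{1-1/d})$. The same holds if all edges have size exactly $d$.
\end{thm}

\begin{proof}
The lower bound is proved in Section~\ref{sec:lower}. For the upper bound, we first find the non-isolated vertices, as in~\cite{AS}. Measuring $\ket{\psi_f}$ in the Hadamard basis gives a 1 at vertex $i$ with probability $\Pr_x[\Delta_{e_i}f(x)=1]$. This is zero if $i$ is isolated, and at least $2^{-d}$ otherwise. So $O(\log m)$ copies find all non-isolated vertices with probability $0.99$. The other qubits are in the state $\ket+$ and can be discarded. We may now assume that $n\le dm$, so $L=O(m\log m)$. By Theorem~\ref{thm:clone}, it suffices to learn $f$ with inverse-polynomial error using $O(m^{1-1/d})$ cloning measurements of constant cost.

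We learn the edges of size $k$ for $k=d,\dots,1$ in turn. We always cancel the known edges, leaving a polynomial $g$ of degree at most $k$. Use Lemma~\ref{lem:bell} with $c=(1,1)$. In this case (\ref{eq:step}) reads $g'(z)=\Delta_{x_1+x_2}g(z+x_1)$, so the measurement gives a uniformly random $h$ together with $T_g(h,\cdot)$.

The \emph{link} of a vertex $i$ is the collection of sets $E\setminus\{i\}$, where $E$ ranges over the unknown edges of size $k$ containing $i$. Coordinate $i$ of $T_g(h,\cdot)$ is the value at $h$ of the $(k-1)$-linear form of this link. Thus each measurement refutes a given wrong guess for the link with probability at least $2^{-d}$. Given $R$ candidate links, $O(\log R+\log m)$ measurements refute all wrong candidates at all vertices simultaneously, with any desired inverse-polynomial error.

We maintain a set $U$ of at most $\alpha m^{1/d}$ vertices which contains every unknown edge of size $k$. Initially $\alpha=dm$. A link is a subset of a universe of size at most $\alpha^{d-1}m^{1-1/d}$. While $\alpha\ge4d^2$, take as candidates the links of size at most $w=m^{1-1/d}/\sqrt\alpha$. There are at most $(3\alpha^d)^w$ of these. So $O(w\log\alpha+\log m)$ measurements find every vertex whose link has size at most $w$, together with its link. Remove these vertices from $U$. The number that remain is at most
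\[
dm/w=d\sqrt\alpha\,m^{1/d}\le(\alpha/2)\,m^{1/d},
\]
so we can halve $\alpha$. Once $\alpha<4d^2$, take all $2^{O(m^{1-1/d})}$ possible links as candidates.

The sum of $(\log\alpha)/\sqrt\alpha$ over the $O(\log m)$ rounds is bounded. Hence the total number of measurements is $O(m^{1-1/d}+\log^2m)=O(m^{1-1/d})$.
\end{proof}

\section{Learning an unknown stabilizer state}\label{sec:stab}

Let $S$ be a family of $N$ stabilizer states on $n$ qubits. This includes graph states, and all phase states with $p=d=2$. Ignoring signs, the stabilizer group of $\psi$ is a Lagrangian subspace $M_\psi\subseteq\F_2^{2n}$, of dimension $n$. We use three standard facts.

\begin{enumerate}
\item[(S1)] Adding the outcomes of two rounds of Bell sampling, on four copies of $\psi$ in total, gives a uniformly random element of $M_\psi$~\cite{Mon17}.
\item[(S2)] Label the joint eigenbasis of $M_\phi$ by the strings $z\in\F_2^n$ of eigenvalues of a fixed generating set. Measuring $\psi$ in this basis gives a uniformly random element of an affine subspace of dimension $n-\dim(M_\psi\cap M_\phi)$. Indeed, the Fourier coefficients of the outcome distribution are Pauli expectations, which are $\pm1$ on the intersection and 0 elsewhere.
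\item[(S3)] Distinct stabilizer states have squared overlap at most $1/2$~\cite{AG}. Hence a member of a list of $R\ge2$ of them can be identified with error $10^{-3}$ from $O(\log R)$ copies~\cite{HW}.
\end{enumerate}

\begin{thm}\label{thm:stabsqrt}
Every family $S$ of $N$ stabilizer states satisfies $C(S)=O(\sqrt{\log N})$.
\end{thm}

\begin{proof}
Apply one uniformly random Clifford unitary to all copies, and to the family. Then $M_\psi$ is uniform among the $\prod_{i=1}^n(2^i+1)$ Lagrangian subspaces. Exactly $2^{n(n+1)/2}$ of these have the form $\{(x,Ax):x\in\F_2^n\}$, where $A$ is necessarily symmetric. So $M_\psi$ has this form with probability $\prod_i(1+2^{-i})^{-1}>1/3$.

In that case (S1) gives random evaluations of $x\mapsto Ax$, and $A$ belongs to a known family of at most $N$ symmetric matrices. By Lemmas~\ref{lem:eval} and~\ref{lem:count}, $O(\sqrt L)$ evaluations identify $A$ with probability at least $1/2$. Measuring one more copy in the eigenbasis of $M_\psi$ then identifies $\psi$. A constant number of independent attempts gives a list that contains $\psi$ with probability $0.999$, and we finish using (S3).
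\end{proof}

To obtain a bound in terms of $\kappa(S)$, we add a second measurement. Suppose that the hidden state $\Psi$ has a known distribution $\mu$ on $S$. A \emph{round} uses five copies, as follows.
\begin{enumerate}
\item Obtain a uniformly random $v\in M_\Psi$ using (S1).
\item Draw a guess $\Phi$ from the conditional distribution of $\Psi$ given $v$.
\item Measure a fresh copy in the eigenbasis of $M_\Phi$, and call the outcome $z$.
\end{enumerate}

\begin{lem}\label{lem:round}
Let $\kappa=\kappa(S)$, and let $h=I(\Psi:v,\Phi,z)$ be the information gained in a round. Then $H(\Psi)\le9\kappa h+4\kappa$.
\end{lem}

\begin{proof}
All entropies here are classical. The variables $\Phi$ and $\Psi$ are independent and identically distributed given $v$. So $h=h_1+h_2$, where $h_1=I(\Psi:v)$ and $h_2=I(\Psi:z\,|\,v,\Phi)$.

We first show that $z$ has little entropy. Let $\delta=n-\dim(M_\Psi\cap M_\Phi)$. Since $v$ always lies in this intersection, $H(v\,|\,\Psi,\Phi)\le n-\E\delta$. On the other hand, $H(v\,|\,\Psi)=n$. Therefore
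\[
\E\delta\le I(v:\Phi\,|\,\Psi)\le I(\Phi:v,\Psi)=I(\Phi:v)=h_1 .
\]
By (S2), $H(z\,|\,\Psi,v,\Phi)=\E\delta$. Hence
\begin{equation}\label{eq:z}
H(z\,|\,v,\Phi)=h_2+\E\delta\le h .
\end{equation}

Now fix $v$ and $\Phi$, and let $\nu$ be the conditional distribution of $z$. For each possible state $\psi$, let $A_\psi$ be its support in the measurement basis, and define
\[
w(\psi)=\E_{z\in A_\psi}\log\frac1{\nu(z)},\qquad J(\psi)=\lfloor2w(\psi)\rfloor+1 .
\]
The conditional mean of $w(\Psi)$ is $H(\nu)$. Let $P_j=\{z:\nu(z)\ge2^{-j}\}$, which has size at most $2^j$.

If $J(\psi)=j$, then Markov's inequality shows that $B=A_\psi\cap P_j$ contains more than half of $A_\psi$. Fix $b_0\in B$. For any $a\in A_\psi$, the sets $B$ and $a+b_0+B$ both lie in the affine subspace $A_\psi$, so they intersect. Thus $A_\psi\subseteq P_j+P_j+P_j$. All states with $J(\psi)=j$ therefore lie in one subspace of dimension at most $2^{3j}$. By the definition of $\kappa$, there are at most $2^{3\kappa j}$ of them.

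A random positive integer $J$ satisfies $H(J)\le\E J$, by comparison with the distribution $2^{-j}$. So, still conditioned on $v$ and $\Phi$, the entropy of $\Psi$ is at most
\[
H(J)+3\kappa\,\E J\le4\kappa\,\E J\le4\kappa(2H(\nu)+1).
\]
Averaging over $v$ and $\Phi$ and using (\ref{eq:z}), we obtain
\[
H(\Psi)=h_1+H(\Psi\,|\,v,\Phi)\le h+4\kappa(2h+1)\le9\kappa h+4\kappa .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:stabkappa}
Every family $S$ of $N$ stabilizer states satisfies $C(S)=O(\kappa(S)\log\log N)$.
\end{thm}

\begin{proof}
Start from any prior, and repeat the round, each time taking $\mu$ to be the current posterior. Let $H_t$ be the expected entropy of the posterior after $t$ rounds. By Lemma~\ref{lem:round},
\[
H_{t+1}-4\kappa\le\Big(1-\frac1{9\kappa}\Big)(H_t-4\kappa).
\]
Since $H_0\le L$, we have $H_t\le5\kappa$ for some $t=O(\kappa\log L)$. By Markov's inequality, with probability at least $0.995$ the hidden state then has posterior probability at least $2^{-1000\kappa}$. At most $2^{1000\kappa}$ states have this property, so by (S3) a further $O(\kappa)$ copies suffice.
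\end{proof}

\section{Lower bounds}\label{sec:lower}

The matching lower bounds come from dimension counting, as in~\cite{FGGS,Nayak}. Suppose that a measurement $\{M_f\}$ identifies each of the states $\rho_f$, $f\in S'$, with probability $0.99$. If all these states are supported on the range of a projector $\Pi$, then
\begin{equation}\label{eq:dim}
0.99\,|S'|\le\sum_f\tr(M_f\rho_f)\le\sum_f\tr(M_f\Pi)\le\rank\Pi .
\end{equation}

\begin{prop}\label{prop:lower}
Every family $S$ of pure states satisfies $C(S)=\Omega(\kappa(S))$. Every family $S$ of polynomials satisfies $Q(S)=\Omega(\kappa(S))$.
\end{prop}

\begin{proof}
Take $S'\subseteq S$ with $|S'|\ge2$, and let $D=\dim S'\ge2$. The states of $t$ copies span at most $D^t$ dimensions, so (\ref{eq:dim}) gives the first claim.

For the second, let $W$ be the span of the functions $f\mapsto\omega^{f(x)}$ on $S'$. It has dimension $D$. In the Fourier basis of the answer register, a query is diagonal, with entries $\omega^{af(x)}$ for $a\in\F_p$. By Lemma~\ref{lem:powers} there is $c\in\F_p^q$ whose first $d$ power sums all equal $a$, and then $af(x)=\sum_if(c_ix)$ for every $f$. So after $t$ queries each amplitude, as a function of $f$, is a linear combination of products of $qt$ elements of $W$. The final states therefore span at most $D^{qt}$ dimensions, and (\ref{eq:dim}) applies again.
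\end{proof}

For fixed $p$, the family of all polynomials of degree at most $d$ in $k$ variables has $\log N=\Theta(k^d)$ and $\log\dim S=O(k)$. So Theorem~\ref{thm:universal} is optimal, even against adaptive queries. Taking all graphs on $k$ vertices shows that Theorem~\ref{thm:stabsqrt} is optimal. Taking all $d$-uniform hypergraphs on $\Theta(m^{1/d})$ vertices gives the lower bound in Theorem~\ref{thm:sparse}.

We can now state the characterisation.

\begin{thm}\label{thm:main}
Let $S$ be a family of $N$ polynomials of degree at most $d$ over $\F_p$. If $p>d$, or $d=2$, or $S$ is partite, then
\[
\Omega(\kappa(S))\le Q(S)\le C(S)\le O(\kappa(S)\log\log N).
\]
The bounds on $C(S)$ also hold for every family of $N$ stabilizer states. If $p>d$ or $S$ is partite, the same bounds hold for the number of classical evaluations of $\nabla f$, whether the points are random or chosen adaptively.
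\end{thm}

\begin{proof}
The bounds on $Q$ and $C$ follow from Theorems~\ref{thm:kappa} and~\ref{thm:stabkappa} and Proposition~\ref{prop:lower}. The classical upper bound is part of Theorem~\ref{thm:kappa}. For the classical lower bound, it suffices to compute $\nabla f(y)$ exactly with $O(1)$ quantum queries. If $S$ is partite, run the Bernstein--Vazirani algorithm on each block. If $p>d$, choose $c$ as in Lemma~\ref{lem:bell}(ii), and run it on the function $z\mapsto\sum_if(y+c_iz)=qf(y)+\nabla f(y)\cdot z$.
\end{proof}

The factor $\log\log N$ can appear on either side of $Q(S)$, already for graphs.

\begin{prop}\label{prop:gaps}
There are families of $N$ graphs, for arbitrarily large $N$, with $Q(S)=1$ and $C(S)=\Omega(\log\log N)$. There are also such families with $\kappa(S)\le2$ and $Q(S)=\Omega(\log\log N)$.
\end{prop}

\begin{proof}
For the first claim, take the subgraphs of a fixed matching, $f_a(x,y)=\sum_{i=1}^La_ix_iy_i$ with $a\in\F_2^L$. Setting every $y_i$ to 1 and using the Bernstein--Vazirani algorithm finds $a$ with one query. Now let $a$ be uniform, and take $t$ copies. Each bit $a_i$ is encoded independently in one of two states with overlap $2^{-t}$, so the best guess for it is wrong with probability $\frac12(1-\sqrt{1-4^{-t}})\ge4^{-t-1}$. Optimal guessing probabilities multiply for independent ensembles~\cite{KRS}. The success probability is therefore at most $(1-4^{-t-1})^L$, which forces $t=\Omega(\log L)$.

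For the second claim, let $x\in\F_2^k$, let $j$ range over the $L=2^k-1$ nonzero vectors in $\F_2^k$, and take $f_a(x,y)=\sum_ja_jy_j\,(j\cdot x)$. Fix $x$. The vectors $((-1)^{f_a(x,y)})_y$ are orthogonal for strings $a$ with different restrictions to $\{j:j\cdot x=1\}$. Each $j$ lies in half of these sets. So, by Shearer's inequality, every subfamily $S'$ has at least $|S'|^{1/2}$ different restrictions for some $x$. Hence $\kappa(S)\le2$.

After $t$ queries, each amplitude is a linear combination of the characters $a\mapsto(-1)^{\sum_{i\le t}f_a(x^i,y^i)}$. For each of the $2^{kt}$ choices of $x^1,\dots,x^t$, these characters do not involve the bits $a_j$ with $j$ orthogonal to every $x^i$. There are at least $2^{k-t}-1$ such bits. So the final states span at most $2^{kt+L+1-2^{k-t}}$ dimensions. For large $k$, (\ref{eq:dim}) then requires $t>k/2$.
\end{proof}

Finally, comparing our upper and lower bounds gives a statement that does not mention learning.

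\begin{cor}\label{cor:count}
A subspace of dimension $D\ge2$ contains at most $2^{O(\log^2D)}$ stabilizer states, and at most $2^{O(\log^dD)}$ phase states of degree at most $d$.
\end{cor}

\begin{proof}
Let $S$ be the family of such states in the subspace. By Proposition~\ref{prop:lower} and Theorem~\ref{thm:universal} or~\ref{thm:stabsqrt}, $\log N/\log D=O((\log N)^{1-1/d})$, with $d=2$ for stabilizer states.
\end{proof}

\section{Outlook}

The bound $O((\log N)^{1-1/d})$ holds over every prime field. We have not proved the characterisation by $\kappa(S)$ when $d\ge3$, $p\le d$ and the family is not partite. Gradients alone cannot handle small characteristic. To see this, consider the graphs on the vertex set $\F_2^k$ whose adjacency relation is an alternating bilinear form. Their gradients have width at most $k$, but their $2^{\binom k2}$ graph states are pairwise orthogonal. Section~\ref{sec:stab} overcomes this difficulty for degree two, and it would be interesting to do the same for all degrees.

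A second question concerns efficiency. Theorem~\ref{thm:clone} shows that a good collective measurement exists, but gives no circuit for it. It remains open when a time-efficient learner that uses cloning can be turned into a time-efficient ordinary one.

\end{document}
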